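# How much a single linear combination of normal variables can lose when the gold standard is continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a continuous gold standard, every cutting point has its own ROC curve and its own best linear combination of variables. Wang and Chang averaged the AUC over cutting points and showed that, under joint normality, the least squares combination is best at all of them. We study what remains when the variables are multivariate normal but their dependence on the gold standard is arbitrary. The weight on cutting points is assumed nondegenerate, with a finite fourth moment on the normal-score scale. Suppose that combinations tailored to each cutting point have average AUC at least $1-\epsilon$, and put $L=\log(1/\epsilon)$. We prove that, as $\epsilon\to0$ and in every dimension $p\ge2$, the worst-case average AUC of the best single combination is
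$$1-\frac{V}{4L-10\log L+O(1)},$$
where $V>0$ is explicit. A gold standard that is essentially a ratio of two variables attains this value. Least squares on a transformed gold standard comes within $O(L^{-2})$ of the best single combination. Ordinary least squares can fall short by order $L^{-1}$, even if every tailored AUC is at least $1-\epsilon$. Under this stronger condition, we also find the order of the worst-case loss for regular elliptical variables and compactly supported weights.

*Keywords:* ROC curve; Area under curve; Gold standard; Linear combination; Lower bound

## 1. Introduction

The ROC curve requires subjects to be divided into cases and controls. When the gold standard $Z$ is continuous, this division depends on a cutting point, which may later be revised. It is then desirable to have one combination of the variables $X=(X_1,\ldots,X_p)^T$ that performs well whichever cutting point is adopted. For this purpose, Wang and Chang (2011) introduced the index $AUC_I$, a weighted average of the AUC over cutting points. Extending Su and Liu (1993), they showed that if $(X,Z)$ is jointly normal, then $AUC_I$ is maximized by $\Sigma^{-1}\mathrm{cov}(X,Z)$, where $\Sigma$ is the covariance matrix of $X$. This coefficient does not depend on the cutting point, so a single combination loses nothing. Normality of $X$ and normality of $Z$ do not imply joint normality, however, and it is natural to ask how far the conclusion extends.

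Several related results are available. Clémençon and Achab (2017) studied the same index, weighted by the distribution of $Z$, over all scoring functions. They showed that a score attains the average of the best cutting-point-specific AUCs exactly when it is optimal at every cutting point. Uematsu and Lee (2015) and Lukasik et al. (2025) identified optimal unrestricted scores for weighted sums of AUCs. Gneiting and Walz (2022) and Walz et al. (2025) connected one such average with Spearman's correlation. For linear rules, it is well known from ordinal and quantile regression that nonparallel boundaries must cross (McCullagh and Nelder, 1989; Koenker, 2005), and Wurm et al. (2017) ask how nearly parallel the data should be for a parallel model to be preferred. The crossing argument implies that normal variables which classify perfectly at every cutting point must do so in a common direction. We know of no quantitative version of this statement.

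In this paper, we give a sharp quantitative version. Let $X$ be normal, and let the weight satisfy condition (W) below. If the tailored combinations have average AUC at least $1-\epsilon$, the best single combination falls short of 1 by at most a constant times $1/\log(1/\epsilon)$. An example shows that this cannot be improved, including the leading constant and the second-order term. Thus, to guarantee a shortfall of at most $\delta$, the tailored combinations must be accurate to order $\delta^{5/2}e^{-V/(4\delta)}$. We also determine the worst-case first-order error of the least squares coefficient when every cutting point is accurately diagnosable, and give a correction that removes it. All results concern population quantities in the limit $\epsilon\to0$.

Section 2 fixes the notation and gives two basic identities. The example and the bounds are stated in Section 3, and Section 4 contains a discussion. The longer proofs are in the Appendix.

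## 2. The AUC-type Measure without Joint Normality

Let $X$ be normal with a nonsingular covariance matrix, $p\ge2$, and let $Z$ have a continuous distribution function. The AUCs attainable by linear combinations are unchanged by an invertible affine map of $X$ or an increasing transformation of $Z$. Hence we assume that
$$X\sim N(0,I_p),\qquad Z\sim N(0,1),$$
with an arbitrary joint distribution. We call this the case of *normal margins*.

Let $(X',Z')$ be an independent copy of $(X,Z)$, and let $w$ be a probability measure on the cutting points. For a unit vector $l$, define
$$A(c,l)=P(l^TX>l^TX'\mid Z>c,\ Z'\le c),\qquad AUC_I(l)=\int A(c,l)\,w(dc).$$
Put $A^*(c)=\max_l A(c,l)$. We compare
$$A_{\rm one}=\max_l AUC_I(l)\qquad\text{with}\qquad A_{\rm all}=\int A^*(c)\,w(dc).$$
The two are equal under joint normality. Taking suprema over all joint distributions with the given margins, define
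$$\Delta(\epsilon)=\sup\{1-A_{\rm one}:A_{\rm all}\ge1-\epsilon\},$$
$$\Delta^u(\epsilon)=\sup\{1-A_{\rm one}:A^*(c)\ge1-\epsilon\text{ for all }c\}.$$
Clearly $\Delta^u\le\Delta$. The condition on the weight is:

**(W)** The measure $w$ is not a point mass, and $\int c^4\,w(dc)<\infty$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Put $v(c)=\Phi(c)\bar\Phi(c)$ and $\omega(c)=\varphi(c)^2/v(c)$. Define a probability measure $\nu$ and two positive constants by
$$m=\int\omega\,dw,\qquad \nu(dc)=\frac{\omega(c)}m\,w(dc),\qquad V=m\,\mathrm{Var}(\nu).\tag{1}$$
For a standardized normal gold standard, the weights of Wang and Chang correspond to $w=N(0,1)$ and to the uniform distribution on $(-1,1)$. Numerical integration gives $V\approx0.27$ and $V\approx0.17$, respectively.

Throughout, $L=\log(1/\epsilon)$. Unless stated otherwise, the positive constants $C$ and $k$ and the $O(\cdot)$ terms depend only on $w$. In particular, they do not depend on $p$. We use the Mills ratio bound $\varphi(c)/v(c)\le C(1+|c|)$, which also shows that $\omega$ is bounded.

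The following lemma is stated for spherical $X$, for later use. Write
$$M(c,l)=\{Z>c\}\,\triangle\,\{l^TX>c\}.$$
For unit vectors $l$ and $u$, let $g(c,l^Tu)$ be the value of $1-A(c,l)$ when the gold standard is replaced by $u^TX$.

**Lemma 2.1.** *Let $X$ be spherically symmetric, and let $X_1$ and $Z$ have the same continuous distribution function $F$. If $v(c)=F(c)\{1-F(c)\}>0$, then*
$$v(c)\{1-A(c,l)\}=E\big[|F(l^TX)-F(c)|\,1_{M(c,l)}\big]\ge\tfrac14P\{M(c,l)\}^2,\tag{2}$$
$$\big|1-A(c,l)-g(c,l^Tu)\big|\le\frac{P\{M(c,u)\}}{2v(c)}\le\Big\{\frac{1-A(c,u)}{v(c)}\Big\}^{1/2}.\tag{3}$$

**Proof.** Put $Y=l^TX$ and $Y'=l^TX'$. Subtracting the pairs in which both subjects are cases gives
$$P(Y>Y',Z>c,Z'\le c)=E[F(Y)1\{Z>c\}]-\tfrac12\{1-F(c)\}^2.$$
This yields the usual mean-rank identity
$$v(c)\{A(c,l)-\tfrac12\}=E[\{F(Y)-\tfrac12\}1\{Z>c\}].\tag{4}$$
Subtract (4) from the same identity with gold standard $Y$, for which the AUC is 1. Since $1\{Y>c\}-1\{Z>c\}$ has mean zero, we may replace $\frac12$ by $F(c)$ inside the expectation. This gives the equality in (2).

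The two parts of $M(c,l)$ have equal probability. A case from one part and a control from the other form a discordant pair, which gives the inequality in (2). Finally, (3) follows by comparing (4) for the gold standards $Z$ and $u^TX$, and then applying (2). ∎

By (4), $A(c,l)$ is continuous. Hence the maxima above are attained, and a maximizer of $A(c,\cdot)$ can be chosen measurably in $c$.

## 3. Linear combinations under arbitrary dependence

### 3.1 A Ratio as the Gold Standard

Ratios are common clinical indices. When the denominator is positive, thresholding a ratio amounts to thresholding a linear combination, a fact used by Geary (1930) and Fieller (1932). The coefficients of that combination change with the threshold.

For $R\ge1$, introduce polar coordinates about the point $(0,R)$:
$$X_1=r\sin\Theta,\qquad R-X_2=r\cos\Theta,\qquad -\pi<\Theta\le\pi.$$
Let $G$ be the distribution function of $\Theta$, and set
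$$Z=\Phi^{-1}\{G(\Theta)\}.\tag{5}$$
Then $Z$ is exactly standard normal. On the event $\{X_2<R\}$, it is an increasing function of the ratio $X_1/(R-X_2)$.

**Theorem 3.1.** *Assume (W), and let $Z$ be given by (5). Then*

1. *$A^*(c)\ge1-2\bar\Phi(R)$ for every $c$;*
2. *$1-A_{\rm all}\le CR^{-5}e^{-R^2/2}$;*
3. *$1-A_{\rm one}=V/(2R^2)+O(R^{-4})$ as $R\to\infty$.*

(The proof is given in Appendix B.)

*Remark.* Take $n$ subjects and $R^2=2\log n$. With probability tending to one, all subjects have $X_2<R$. Every division of the sample by a cutting point is then reproduced perfectly by some linear combination. Nevertheless, every single combination has $AUC_I\le1-\{V+o(1)\}/(4\log n)$.

### 3.2 The Sharp Bound under Normal Margins

The ratio example is least favourable up to a constant factor in $\epsilon$, whatever the number of variables.

**Theorem 3.2.** *Assume normal margins and (W). As $\epsilon\to0$, uniformly in $p\ge2$,*
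$$\Delta(\epsilon)=\frac{V}{4L-10\log L+O(1)},\qquad \Delta^u(\epsilon)=\frac{V+o(1)}{4L}.$$

Equivalently, for small $\delta$, the condition $1-A_{\rm all}\le k\,\delta^{5/2}e^{-V/(4\delta)}$ guarantees $A_{\rm one}\ge1-\delta$, and the guarantee fails if $k$ is replaced by a sufficiently large constant.

The proof, in Appendices A and B, rests on the location of the crossing. If the direction for cutting point $c$ turns at speed $1/R$, the boundaries cross at distance about $R$ from the origin. Normal variables rarely reach that region, so the crossing costs an exponentially small amount of AUC. The turning itself costs a single combination an amount of order $R^{-2}$.

### 3.3 Least Squares

Let $l_{LS}$ be the unit vector in the direction of $\mathrm{cov}(X,Z)$. This is the coefficient of Wang and Chang in our coordinates. Let $l_\psi$ be the unit vector in the direction of $\mathrm{cov}\{X,\psi(Z)\}$, where
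$$\psi(z)=\int_{(-\infty,z)}\frac{\varphi(c)}{v(c)}\,w(dc).$$
In a single-index model with normal regressors, transforming the response does not change the line on which the least squares coefficient lies (Brillinger, 1982). Here the transformation matters. Define
$$W=\int\big|\nu((-\infty,c])-\Phi(c)\big|\,dc.$$

**Theorem 3.3.** *Assume normal margins and (W), and let $\epsilon\to0$.*

1. *If $A_{\rm all}\ge1-\epsilon$, then $A_{\rm one}-AUC_I(l_\psi)=O(L^{-2})$.*
2. *Over the joint distributions with $A^*(c)\ge1-\epsilon$ for all $c$,*
$$\sup\{A_{\rm one}-AUC_I(l_{LS})\}=\frac{mW^2+o(1)}{4L}.$$
*Moreover, $W>0$ for every weight satisfying (W).*

Thus no choice of weight makes ordinary least squares optimal to first order throughout this class, while regression on $\psi(Z)$ always is. The proof is in Appendix C.

### 3.4 When the Variables Are Not Normal

The logarithm in Theorem 3.2 comes from the normal tail. Let $X$ be elliptical, transformed to be spherical, and transform $Z$ to have the distribution of $X_1$. Define $\Delta^u$ with these margins, and put
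$$\xi=(X_1^2+X_2^2)^{1/2},\qquad \tau(R)=P(\xi\ge R)/R.$$

**Theorem 3.4.** *Suppose that $X_1$ has a bounded, everywhere positive density and a finite third absolute moment. Let $w$ have compact support and not be a point mass. Then, for all large $R$,*
$$kR^{-2}\le\Delta^u\{\tau(R)\}\le CR^{-2},$$
*where the constants depend on $w$ and on the distribution of $X_1$.*

For example, $\Delta^u(\epsilon)$ is of order $L^{-2}$ if $\xi$ has an exponential tail. It is of order $\epsilon^{2/(j+1)}$ for the multivariate $t$ distribution with $j>3$ degrees of freedom. Heavier tails give a better guarantee, because they place more subjects where the boundaries cross.

## 4. Conclusion and Discussion

Under joint normality, one linear combination is optimal at all cutting points. With normal margins alone, this property is only logarithmically stable near perfect diagnosis. Theorem 3.2 determines the accuracy needed from the tailored combinations up to a constant factor, and a ratio of two variables shows that it is necessary. Within this regime, the least squares approach remains nearly optimal among single combinations, provided that $Z$ is replaced by $\psi(Z)$.

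We have not determined the $O(1)$ term in Theorem 3.2, or the value of $\Delta(\epsilon)$ for a fixed, moderate $\epsilon$.

## Appendix A: Three Lemmas under Normal Margins

We use Plackett's (1954) identity: for a standard bivariate normal pair $(Y_1,Y_2)$, the derivative of $P(Y_1>a,Y_2>b)$ with respect to the correlation is the joint density at $(a,b)$.

**Lemma A.1.** *For all $c$ and all $\rho\in[-1,1]$,*
$$g(c,\rho)\ge\omega(c)(1-\rho)/\sqrt2,\qquad |g(c,\rho)-\omega(c)(1-\rho)|\le C(1-\rho)^2.$$

**Proof.** Let $(Y,Z)$ be standard bivariate normal with correlation $\rho$, and let $N$ be an independent standard normal variable. Then $E[\Phi(Y)1\{Z>c\}]=P(Y-N>0,Z>c)$, and the correlation of $Y-N$ and $Z$ is $\rho/\sqrt2$. By (4) and Plackett's identity,
$$v(c)g(c,\rho)=\int_\rho^1\frac{\exp\{-c^2/(2-x^2)\}}{2\pi\sqrt{2-x^2}}\,dx.$$
The integrand is at least $\varphi(c)^2\max(2^{-1/2},x)$. This gives the first claim, and also
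$$g(c,\rho)\ge\omega(c)\{(1-\rho)-(1-\rho)^2/2\}.$$

Since $1-(2-x^2)^{-1}\le2(1-x)$, the integrand is at most $\varphi(c)^2e^{2c^2(1-\rho)}$. If $1-\rho\le1/8$, it follows that
$$g(c,\rho)\le\omega(c)(1-\rho)+2c^2e^{c^2/4}\omega(c)(1-\rho)^2.$$
The function $c^2e^{c^2/4}\omega(c)$ is bounded. If $1-\rho>1/8$, use $g\le1\le64(1-\rho)^2$. ∎

**Lemma A.2.** *There is an absolute constant $k_0>0$ with the following property. Let $s\le t$ and $q=\max(|s|,|t|)$. Let $d>0$ satisfy $d\ge t-s$, and let $R\ge\max(1,2q,d)$. If $u$ and $u'$ are unit vectors with $\|u-u'\|\ge d/R$, then*
$$\{1-A(s,u)\}+\{1-A(t,u')\}\ge k_0\,d^2e^{-2q^2}R^{-5}e^{-R^2/2}.$$

**Proof.** Put $h=d/(2R^2)$, so that $h\le1/2$ and $qh\le1/4$. Consider the event
$$E=\{u'^TX>t+h,\ u^TX<s-h\}.$$
On $E$, the event $M(t,u')$ occurs if $Z\le t$, and $M(s,u)$ occurs if $Z>t$. In either case the corresponding integrand in (2) is at least $h\varphi(q+h)$. Hence the left side of the claimed inequality is at least $h\varphi(q+h)P(E)$.

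By Plackett's identity, $P(E)$ is nonincreasing in $u^Tu'$. It therefore suffices to bound $P(E)$ when $\|u-u'\|=d/R$. The variables $B_\pm=(u'\pm u)^TX/2$ are then independent and normal. The standard deviation of $B_-$ is $d/(2R)\le1/2$, and the variance of $B_+$ lies in $[3/4,1]$. Moreover,
$$E\supset\{B_->d/2+2h\}\cap\{|B_+-(s+t)/2|<h\}.$$
The first event has probability $\bar\Phi(R+2/R)\ge kR^{-1}e^{-R^2/2}$. The second has probability at least $kh\exp\{-2(q+h)^2/3\}$. Here $k$ is absolute. Multiplying the bounds, and using $(q+h)^2\le q^2+1$ and $h^2=d^2/(4R^4)$, completes the proof. ∎

For small $\epsilon$, define $\lambda>0$ by $\lambda^{-5}e^{-\lambda^2/2}=\epsilon$. Then
$$\lambda^2=2L-5\log L+O(1).\tag{6}$$

**Lemma A.3.** *Assume (W). Let $(l_c)$ be a measurable family of unit vectors, put $\epsilon_c=1-A(c,l_c)$, and suppose that $\int\epsilon_c\,w(dc)\le\epsilon$. Let $\bar l=\int l_c\,\nu(dc)$. For all small $\epsilon$, we have $\bar l\ne0$ and*
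$$1-A_{\rm one}=m(1-\|\bar l\|)+O(\lambda^{-4})\le\frac{V}{2\lambda^2}+O(\lambda^{-4}).\tag{7}$$
*With $l^0=\bar l/\|\bar l\|$, every unit vector $l$ satisfies*
$$A_{\rm one}-AUC_I(l)=\frac m2\|l-l^0\|^2+O(\lambda^{-4}+\|l-l^0\|^4).\tag{8}$$

**Proof.** *Step 1: distances between directions.* For real $s,t$, put $q=\max(|s|,|t|)$, $d=\max(|t-s|,1/\lambda)$ and
$$y=y(s,t)=K_0+2q^2+\log_+\{(\epsilon_s+\epsilon_t)/\epsilon\},$$
where $K_0=\max\{1,\log(2/k_0)\}$ and $\log_+=\max(\log,0)$. Since $(\log_+z)^2\le z$, condition (W) gives $\iint y^2\,dw\,dw\le C$. We claim that
$$\|l_s-l_t\|^2\le\frac{(t-s)^2}{\lambda^2}+\frac{Cy^2}{\lambda^4},\qquad \|l_s-l_t\|^4\le\frac{Cy^2}{\lambda^4}.\tag{9}$$

If $y>\lambda^2/8$, both bounds follow from $\|l_s-l_t\|\le2$.

Otherwise, put $x=y+2\log_+(1/d)$. For large $\lambda$ we have $x\le\lambda^2/4$. Define $R>0$ by $R^2=\lambda^2-2x$. Then $R^2\ge\lambda^2/2$ and $q^2\le\lambda^2/16$, so $R\ge\max(1,2q,d)$. Also,
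$$k_0d^2e^{-2q^2}R^{-5}e^{-R^2/2}\ge k_0d^2e^{-2q^2}e^x\epsilon>\epsilon_s+\epsilon_t.$$
Lemma A.2 therefore gives
$$\|l_s-l_t\|^2\le\frac{d^2}{\lambda^2-2x}\le\frac{d^2}{\lambda^2}+\frac{4d^2x}{\lambda^4}.$$
Now $d^2\le(t-s)^2+\lambda^{-2}$, $d^2\le2y$ and $2d^2\log_+(1/d)\le1$. These give the first bound in (9). The second follows from $\|l_s-l_t\|^2\le2d^2/\lambda^2\le4y/\lambda^2$.

*Step 2: the mean direction.* Since $\nu\le Cw$, (1) and (9) give
$$1-\|\bar l\|^2=\frac12\iint\|l_s-l_t\|^2\,d\nu\,d\nu\le\frac{V}{m\lambda^2}+C\lambda^{-4}.\tag{10}$$
Thus $\bar l\neq0$ and $m(1-\|\bar l\|)\le V/(2\lambda^2)+C\lambda^{-4}$.

Next, $\|l^0-\bar l\|=1-\|\bar l\|\le\|l_c-\bar l\|$, so $\|l^0-l_c\|\le2\|\bar l-l_c\|$. By Jensen's inequality and (9),
$$\int\|l^0-l_c\|^4\,w(dc)\le C\lambda^{-4}.\tag{11}$$

*Step 3: expansion of the index.* Apply (3) with $u=l_c$ when $|c|\le\lambda/2$, and use the trivial bound 1 otherwise. For every unit vector $l$,
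$$\Big|1-AUC_I(l)-\int g(c,l^Tl_c)\,w(dc)\Big|\le\Big\{\frac{\epsilon}{v(\lambda/2)}\Big\}^{1/2}+w(|c|>\lambda/2)\le C\lambda^{-4}.\tag{12}$$
Since $1-l^Tl_c=\|l-l_c\|^2/2$, Lemma A.1, (11) and (12) yield
$$1-AUC_I(l)=m(1-l^T\bar l)+O(\lambda^{-4}+\|l-l^0\|^4),\tag{13}$$
where
$$1-l^T\bar l=1-\|\bar l\|+\tfrac12\|\bar l\|\,\|l-l^0\|^2.\tag{14}$$
Taking $l=l^0$ gives $1-A_{\rm one}\le m(1-\|\bar l\|)+C\lambda^{-4}$.

For the reverse inequality, let $l^*$ maximize $AUC_I$. The first bound of Lemma A.1 and (12) give
$$m(1-l^{*T}\bar l)/\sqrt2\le1-A_{\rm one}+C\lambda^{-4}\le C\lambda^{-2}.$$
By (14), $\|l^*-l^0\|^2\le C\lambda^{-2}$. Applying (13) and (14) to $l^*$ now gives $1-A_{\rm one}\ge m(1-\|\bar l\|)-C\lambda^{-4}$. This proves (7). Subtracting (7) from (13), and using (14) and $1-\|\bar l\|=O(\lambda^{-2})$, proves (8). ∎

## Appendix B: Proofs of Theorems 3.1 and 3.2

Write $u_a=(\cos a,\sin a,0,\ldots,0)^T$.

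**Proof of Theorem 3.1.** Let $a(c)=G^{-1}\{\Phi(c)\}$, so that $\{Z>c\}=\{\Theta>a(c)\}$. Let $l_c=u_a$, where $a$ is $a(c)$ truncated to $[-\pi/2,\pi/2]$. Put $b=b_c=R\sin a$ and $\epsilon_c=1-A(c,l_c)$. The symmetry $(X_1,Z)\mapsto(-X_1,-Z)$ allows us to assume $c\ge0$ when bounding $\epsilon_c$.

Suppose that $a(c)\le\pi/2$, and put $Y=l_c^TX$. Then $Y-b=r\sin(\Theta-a)$. Up to a null set, $\{Y>b\}$ is therefore the disjoint union of $\{Z>c\}$ and the wedge
$$B=\{-\pi<\Theta<a-\pi\}\subset\{X_2>R\}.$$
In a discordant pair, the control must lie in $B$. If instead $a(c)>\pi/2$, then $l_c^TX=X_2$ and every case has $X_2>R$, so the control in a discordant pair also has $X_2>R$. In both situations,
$$\epsilon_c\le\bar\Phi(R)/\Phi(c)\le2\bar\Phi(R).$$
This proves part 1.

Now let $0\le c\le R/2$. Since $P(\Theta>\pi/2)<\bar\Phi(R)$, we have $a(c)\le\pi/2$. The identity $\bar\Phi(b)=\bar\Phi(c)+P(B)$ gives
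$$0\le c-b\le\bar\Phi(R)/\varphi(R/2)\le R^{-1}e^{-3R^2/8}.\tag{15}$$
Hence $\sin a\le c/R\le1/2$ and $\varphi(b)\le2\varphi(c)$.

On $B$, we have $0<Y-b\le r\sin a$ and $X_1^2+X_2^2\ge R^2+2Rr\cos a$. The score of the case in a discordant pair lies between $b$ and the score of the control. Consequently,
$$
\begin{aligned}
v(c)\epsilon_c&\le E[\{\Phi(Y)-\Phi(b)\}1_B]\\
&\le\varphi(b)\,\frac{a\sin a}{2\pi}\,e^{-R^2/2}\int_0^\infty r^2e^{-Rr\cos a}\,dr\\
&\le C\varphi(c)\,c^2R^{-5}e^{-R^2/2}.
\end{aligned}
$$
For $c>R/2$, we have $\epsilon_c\le2\bar\Phi(R)\le16c^4R^{-5}e^{-R^2/2}$. Thus, for all real $c$,
$$\epsilon_c\le C(1+c^4)R^{-5}e^{-R^2/2}.$$
Integration proves part 2.

Apply Lemma A.3 to this family, with $\epsilon=CR^{-5}e^{-R^2/2}$. Then $\lambda^2=R^2+O(1)$, and (7) gives the upper bound in part 3.

For the lower bound, the second coordinate of $l_c$ is $b_c/R$. By (15) and symmetry,
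$$\|l_s-l_t\|^2\ge R^{-2}\{(t-s)^2-4e^{-3R^2/8}\}\qquad(|s|,|t|\le R/2).$$
By (W), the remaining pairs contribute $O(R^{-2})$ to $\iint(t-s)^2\,d\nu\,d\nu=2V/m$. Using the equality in (10),
$$m(1-\|\bar l\|)\ge\frac m2(1-\|\bar l\|^2)\ge\frac{V}{2R^2}-CR^{-4}.$$
The equality in (7) completes the proof. ∎

**Proof of Theorem 3.2.** Choose $l_c$ to maximize $A(c,\cdot)$. By (7), $\Delta(\epsilon)\le V/(2\lambda^2)+O(\lambda^{-4})$.

Conversely, choose $R$ in Theorem 3.1 so that the bound in part 2 equals $\epsilon$. Then $R^2=\lambda^2+O(1)$, and part 3 gives the matching lower bound. Hence $\Delta(\epsilon)=V/\{2\lambda^2+O(1)\}$, and (6) proves the first formula.

For the second formula, use $\Delta^u\le\Delta$, and apply parts 1 and 3 of Theorem 3.1 with $2\bar\Phi(R)=\epsilon$. For this choice, $R^2\sim2L$. ∎

## Appendix C: Proofs of Theorems 3.3 and 3.4

We first construct a gold standard with a prescribed family of directions.

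**Lemma C.1.** *Let $X$ be spherical, with $X_1$ continuously distributed. Let $\gamma$ be a real 1-Lipschitz function with compact support, and put $l_c=u_{\gamma(c)/R}$. There is a gold standard $Z$, distributed as $X_1$, such that*
$$P\{M(c,l_c)\}\le|\gamma(c)|\,\tau(R)/\pi\qquad\text{for all }c.$$
*If $X_1$ has an everywhere positive density, then $1-A(c,l_c)\le C_\gamma\tau(R)$ for all $c$, where $C_\gamma$ does not depend on $R$.*

**Proof.** On $\{\xi<R\}$, the function $c\mapsto l_c^TX$ is bounded and has Lipschitz constant at most $\xi/R<1$. Hence $l_c^TX-c$ is strictly decreasing and has a unique zero. Let $Z$ be that zero, so that $Z>c$ exactly when $l_c^TX>c$. On $\{\xi\ge R\}$, put $Z=X_1$.

Rotation invariance gives $P(l_c^TX>c,\xi<R)=P(X_1>c,\xi<R)$. Thus $Z$ has the distribution of $X_1$.

Given $\xi$, the polar angle of $(X_1,X_2)$ is uniform. The events $\{X_1>c\}$ and $\{l_c^TX>c\}$ are arcs that differ by a rotation through $|\gamma(c)|/R$. Their symmetric difference has conditional probability at most $|\gamma(c)|/(\pi R)$. Since $M(c,l_c)\subset\{\xi\ge R\}$, the first bound follows. The second follows from (2), because $v$ is bounded away from zero on the support of $\gamma$. ∎

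**Proof of Theorem 3.3.** Let $(l_c)$ satisfy the hypothesis of Lemma A.3, and put $\mu_c=E[X1\{Z>c\}]$. We have $E[X1\{l_c^TX>c\}]=\varphi(c)l_c$. Applying the Cauchy–Schwarz inequality in each unit direction, and then (2), gives
$$\|\mu_c-\varphi(c)l_c\|\le P\{M(c,l_c)\}^{1/2}\le\sqrt2\,\{v(c)\epsilon_c\}^{1/4}.\tag{16}$$

*Part 1.* Take $l_c$ to maximize $A(c,\cdot)$. Since $E[X\psi(Z)]=\int\mu_c\,\varphi(c)v(c)^{-1}w(dc)$, (16) and Hölder's inequality give
$$\|E[X\psi(Z)]-m\bar l\|\le C\int(1+|c|)\epsilon_c^{1/4}\,w(dc)\le C\epsilon^{1/4}.$$
Thus $\|l_\psi-l^0\|\le C\epsilon^{1/4}$, and (8) proves the claim.

*Part 2.* On the real line, the Kantorovich–Rubinstein theorem states that
$$W=\min E|S-T|=\sup_\gamma\int\gamma\,d(\Phi-\nu).$$
The minimum is over couplings of $S\sim\nu$ and $T\sim N(0,1)$, and the supremum is over 1-Lipschitz functions. The supremum may be restricted to functions with compact support. To see this, normalize $\gamma(0)=0$, truncate $\gamma(c)$ at $\pm(n-|c|)_+$, and use dominated convergence as $n\to\infty$.

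Suppose that $\epsilon_c\le\epsilon$ for every $c$, and put $\tilde l=\int l_c\varphi(c)\,dc$. Since $E[XZ]=\int\mu_c\,dc$, (16) gives $\|E[XZ]-\tilde l\|\le C\epsilon^{1/4}$. In (9) we now have $y\le C(1+s^2+t^2)$. Hence both $\|\tilde l\|$ and $\|\bar l\|$ equal $1-O(\lambda^{-2})$. For an optimal coupling, (9) also gives
$$\|\tilde l-\bar l\|\le E\|l_S-l_T\|\le W/\lambda+C\lambda^{-2}.$$
It follows that $\|l_{LS}-l^0\|=\|\tilde l-\bar l\|+O(\lambda^{-2})$. By (8),
$$A_{\rm one}-AUC_I(l_{LS})=\frac m2\|\tilde l-\bar l\|^2+O(\lambda^{-3}).\tag{17}$$
Since $\lambda^2\sim2L$, this proves the upper bound.

For the lower bound, fix a compactly supported 1-Lipschitz function $\gamma$. Use Lemma C.1 with $C_\gamma\tau(R)=\epsilon$. Here $\tau(R)=R^{-1}e^{-R^2/2}$, so $R^2\sim2L$. The second coordinate of $\tilde l-\bar l$ equals
$$R^{-1}\int\gamma\,d(\Phi-\nu)+O_\gamma(R^{-3}).$$
Substitute this in (17), let $\epsilon\to0$, and then take the supremum over $\gamma$.

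Finally, $W=0$ would imply $w(dc)=m\,v(c)\varphi(c)^{-1}dc$. This measure has infinite mass, because $v(c)/\varphi(c)\ge k/(1+|c|)$. Hence $W>0$. ∎

**Proof of Theorem 3.4.** Constants may now depend on the distribution function $F$ of $X_1$. Choose $q>0$ with $w([-q,q])=1$. The projection of $X$ on any plane has a radius distributed as $\xi$, which we again denote by $\xi$, and an independent uniform angle. Markov's inequality gives $\tau(R)\le CR^{-4}$.

We first show that
$$k\alpha^2\le g(c,\cos\alpha)\le C\alpha^2\qquad(|c|\le q,\ 0\le\alpha\le\pi).\tag{18}$$
Let $u$ and $l$ make the angle $\alpha$, and put $M=\{u^TX>c\}\triangle\{l^TX>c\}$. On $M$ we have $|l^TX-c|\le\alpha\xi$, and $P(M\mid\xi)\le\alpha/\pi$. Since $F$ is Lipschitz and $E\xi<\infty$, the equality in (2) gives the upper bound.

When $\xi\ge2q$, the two arcs defining $M$, and their complements, have angular length at least $2\pi/3$. Hence $P(M\mid\xi)\ge2\alpha/(3\pi)$. Since $P(\xi\ge2q)>0$, the inequality in (2) gives the lower bound.

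*Upper bound.* Suppose that $A(c,l_c)\ge1-\tau(R)$ for all $c$. Take $-q\le s\le t\le q$, and let $\alpha$ be the angle between $l_s$ and $l_t$. For a uniform angle $\vartheta$, we may write
$$l_t^TX=\xi\sin(\vartheta+\alpha/2),\qquad l_s^TX=\xi\sin(\vartheta-\alpha/2).$$
Suppose that $\alpha\ge K/R$, where $K>2\pi(q+1)$. On the event $\{\xi\ge R,\ |\vartheta|\le\alpha/4\}$, we then have $l_t^TX>q+1$ and $l_s^TX<-q-1$. This event has probability at least $K\tau(R)/(4\pi)$. On it, at least one of $M(s,l_s)$ and $M(t,l_t)$ occurs, so (2) implies
$$2\tau(R)\ge\{F(q+1)-F(q)\}\,K\tau(R)/(4\pi).$$
This is impossible for a sufficiently large constant $K$. Thus every $l_c$ with $|c|\le q$ is within angle $K/R$ of $l_0$. By (3) and (18),
$$1-AUC_I(l_0)\le CR^{-2}+C\tau(R)^{1/2}\le CR^{-2}.$$

*Lower bound.* Choose a compactly supported 1-Lipschitz function with $\gamma(c)=c$ on $[-q,q]$. Apply Lemma C.1 with $KR$ in place of $R$, where $K=\max(1,C_\gamma)$. Then $1-A^*(c)\le K\tau(KR)\le\tau(R)$ for all $c$.

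For any unit vector $l$, let $\alpha_c$ be its angle with $l_c$. For large $R$ and $s,t\in[-q,q]$, the triangle inequality gives $\alpha_s+\alpha_t\ge|t-s|/(KR)$. Therefore
$$\int\alpha_c^2\,w(dc)\ge\frac1{4K^2R^2}\iint(t-s)^2\,dw\,dw\ge kR^{-2}.$$
By (18), Lemma C.1 and the first inequality in (3),
$$1-AUC_I(l)\ge kR^{-2}-C\tau(KR)\ge kR^{-2}-CR^{-4}.$$
The bound is uniform in $l$, which completes the proof. ∎
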